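# Digital Therapeutics without Self-Reports: Sharp Identification and Regret Exponents from Adherence Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** A digital therapeutic (DT) records whether a patient follows each recommendation, but it often cannot measure the patient's engagement. Pulick et al. (2026) model engagement as a linear system driven by recommendations and adherence, and their guarantees require observing it daily. We determine what can be learned in their model, and at what cost, when adherence is the only observation. **Methodology/results:** We characterize, up to constant factors, how distinguishable any two patients are. A randomized trial identifies every parameter, but the minimax error after $T$ days is $\tilde\Theta(T^{-1/6})$, because fatigue can mask persistence. This slow rate does not carry over to decisions. With $M$ treatments and adherence rewards, an optimistic algorithm has regret $\tilde O(M\sqrt T)$ against the best history-dependent policy. With a penalty on low engagement, the minimax regret is $\tilde\Theta(T^{2/3})$. All three exponents are sharp for every known, bounded, symmetric, log-concave noise law. **Managerial implications:** Measuring a patient's fatigue or habit formation can be far harder than learning to treat that patient. The need for self-reports depends on which task the provider faces.

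## 1. Introduction

DTs support patients with chronic conditions through daily treatment recommendations. A recommendation can burden the patient, and following it can cause fatigue or build a habit. A provider must learn these effects while treatment is under way. Pulick et al. (2026) capture them with a scalar engagement state, which determines adherence through a logit link and is in turn moved by adherence. When this state is observed, they prove $\tilde O(T^{-1/2})$ identification error and $\tilde O(\sqrt T)$ regret.

Observing the state requires an exact self-report every day. The micro-randomized trial (MRT) behind their case study had no such report, so they treated engagement as latent when fitting it. They list latent states among the extensions that their theory leaves open.

In this paper, we find the optimal identification and regret exponents for the latent model. We keep the full parameter space and assume no observability or minimum effect size.

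### 1.1 Problem Context: Adherence Effects versus Persistence

Adherence today predicts adherence tomorrow for two reasons. It changes engagement, and it reveals that engagement was already high. Once the state is hidden, these channels can offset each other. A patient with persistent engagement and mild fatigue can look almost like a patient whose decisions are independent coin flips. We need to know how exact this cancellation can be, and whether it harms treatment decisions.

### 1.2 Contribution

1. We give an explicit distance between patients that matches, from above and below, the difference in their adherence behavior (Theorem 1).
2. We show that least squares on MRT data identifies all parameters at rate $\tilde O(T^{-1/6})$, and that no adaptive design improves this exponent (Theorem 2).
3. For adherence rewards, we prove regret $\tilde O(M\sqrt T)$ (Theorem 3a). The main tool is a stable inversion of the nonlinear filter.
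4. With a disengagement penalty, we prove that the optimal regret exponent is $2/3$ (Theorem 3b). The upper bound holds because the poorly identified direction barely changes comparisons between actions worth taking.

The regret upper bounds are uniform in the discount factor, and the regret results extend to undiscounted rewards.

## 2. Literature review

### 2.1 State dependence and weak identification

Separating state dependence from persistent unobservables is a classical problem (Heckman 1981), studied mainly in short panels (e.g., Honoré and Kyriazidou 2000). Singular information is known to cause slow rates (Rotnitzky et al. 2000). Closest in method, Abraham et al. (2023) reparameterize two-state hidden Markov models and characterize their statistical distance near independence. We pursue the same aim for a controlled, continuous state that responds to its own observations.

### 2.2 Online learning with hidden states

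Mintz et al. (2020) study hidden habituation states with deterministic dynamics. For partially observed Markov decision processes with finitely many states, regret bounds are available under revealing conditions or known observation models (Liu et al. 2022, Xiong et al. 2022, Russo et al. 2025). Those results do not apply to a continuous state seen through one bit per day.

For latent linear dynamics, Choi et al. (2025) obtain $\tilde O(T^{2/3})$ regret and Hwang et al. (2026) obtain $\tilde O(\sqrt T)$. Their observations are linear in the state, and their benchmark is an open-loop action sequence. Our benchmark uses feedback through a nonlinear filter.

We borrow least-squares confidence sets from Russo and Van Roy (2013), optimistic planning from Jaksch et al. (2010), and determinant counting from Abbasi-Yadkori et al. (2011). Our $T^{2/3}$ lower bound uses the costly-information mechanism of partial monitoring (Cesa-Bianchi et al. 2006).

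### 2.3 Filter stability

Whiteley (2021) proves Wasserstein contraction for filters with linear Gaussian signals and log-concave likelihoods. Proposition 1 is a scalar counterpart. Its proof uses total positivity (Karlin 1968), applied to filters by Lovejoy (1987), and the shifted likelihood ratio order of Shanthikumar and Yao (1986). We use these tools again to invert the filter, which to our knowledge is new.

## 3. Latent engagement state and adherence model

### 3.1 Model definition

On day $t$, the provider chooses $u_t\in\mathcal U=\{0,1,\dots,M\}$, where $0$ is the null action. The model of Pulick et al. (2026) is
$$x_{t+1}=ax_t+b_{u_t}+c_{u_t}d_t+w_t,\qquad \mathbf P(d_t=1\mid x_t,u_t=i)=\sigma(x_t+\mu_i).\tag{1}$$
Here $\sigma$ is the sigmoid, $d_t\in\{0,1\}$, and $x_1=w_0$. For the null action, $d_t=b_0=c_0=0$. The true value $\theta^*$ of $\theta=(a,b,c,\mu)$ lies in
$$\Theta=[0,\bar a]\times[-\bar b,\bar b]^M\times[-\bar c,\bar c]^M\times[-\bar\mu,\bar\mu]^M.$$
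The bounds are known and positive, and $\bar a<1$.

**Assumption 1 (Adherence only).** The provider observes $u_t$ and $d_t$, and never $x_t$.

**Assumption 2 (Noise).** The $w_t$ are independent copies of a variable $w$ with a known, symmetric, log-concave density $f$ of bounded support.

The state is then bounded, so adherence probabilities lie in $[\underline p,1-\underline p]$ for some constant $\underline p>0$.

Constants, including those in $O(\cdot)$ and $\lesssim$, depend only on $f,\bar a,\bar b,\bar c,\bar\mu$ and the reward constants $\bar\rho,\beta,\beta_0$ of Section 5. They never depend on $M$, $T$, the discount factor, or the history. We assume that $T\ge M$ and that $T$ exceeds a constant. Unmarked norms are supremum norms. We write
$$N(\theta)=\max\{a,\|b\|,\|c\|\},\qquad F(z)=\mathbf E\,\sigma(z+w).$$

### 3.2 The adherence filter

A day's *record* is $e=(i,d)$ for treatment $i$, or $e=\circ$ for the null action. Its likelihood and state shift are
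$$\ell_{(i,d)}(x)=\sigma\big((2d-1)(x+\mu_i)\big),\quad s_{(i,d)}=b_i+c_id,\quad \ell_\circ=1,\quad s_\circ=0.$$
A *history* is a finite sequence of records, and $h_t$ is the history before day $t$. Under any policy, record $e$ updates the predictive density of the state by
$$\pi^+(x')\propto\int\pi(x)\ell_e(x)f(x'-ax-s_e)\,dx.\tag{2}$$

We use two initial laws. The *actual start* is the law of $w$. The *rested start* is the law of $\xi=\sum_{k\ge0}a^kw_k$, which null records leave unchanged. Let $X_h$ have the predictive law after $h$. We write $\mathbf E\sigma(X_h+\mu_i)$ as $p_\theta(h,i)$ for the actual start and as $P_\theta(h,i)$ for the rested start. Set $p_\theta(h,0)=0$.

The next two results hold for either start and for $(b,c,\mu)$ in any fixed bounded box. Proofs are in Appendix A.

**Proposition 1 (Forgetting).** *If $h$ and $h'$ end in the same $k\ge0$ records, then, even with different starts,*
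$$|\mathbf E\phi(X_h)-\mathbf E\phi(X_{h'})|\lesssim N(\theta)\,a^k\,\mathrm{Lip}(\phi).$$

**Proposition 2 (Smoothness).** *Let $\phi$ be a fixed smooth function or $\sigma(\cdot+\mu_i)$. Consider a parameter path indexed by $[0,\bar a]$ whose derivative of each order is $O(1)$. Along it, the derivative of each order of $\mathbf E\phi(X_h)$ is $O(1)$, uniformly in $h$. In particular, $\mathbf E\phi(X_h)$ is $O(1)$-Lipschitz in $\theta$.*

## 4. System identification

### 4.1 Estimator and exploratory policy class

Let $\mathcal L_t(\theta)=\sum_{k<t}(d_k-p_\theta(h_k,u_k))^2$. Our estimator $\hat\theta$ minimizes $\mathcal L_{T+1}$ over $\Theta$. With $B=10M\log T$, define
$$\mathcal C_t=\{\theta\in\Theta:\mathcal L_t(\theta)\le\min_\Theta\mathcal L_t+B\},\qquad \delta_t(\theta)=p_\theta(h_t,u_t)-p_{\theta^*}(h_t,u_t).$$

**Proposition 3 (Confidence set).** *Under any policy, with probability at least $1-1/T$, the following holds for all $t\le T+1$: $\theta^*\in\mathcal C_t$, and $\sum_{k<t}\delta_k(\theta)^2\le4B$ for every $\theta\in\mathcal C_t$.*

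A *probe* of length $n$ is a pair $(v,j)$, where $j$ is a treatment and $v$ consists of $n-1$ records using only actions $0,1,j$. A block of $n$ days *realizes* the probe if it begins with $v$ and its last action is $j$. Theorem 1 supplies a constant length $n_0$.

**Definition 1.** Divide time into consecutive blocks of $n_0$ days. A policy is *$\alpha$-exploratory* if each block, given its past, realizes each probe of length $n_0$ with probability at least $\alpha$.

An MRT that always gives each action probability at least $r/(M+1)$ qualifies with $\alpha=(r\underline p/(M+1))^{n_0}$, however it adapts otherwise. The *block design* draws $j$ uniformly for each block and then draws actions uniformly from $\{0,1,j\}$. It has $\alpha\gtrsim1/M$.

### 4.2 Identification strategy

We describe each treatment by the adherence probability of a rested patient and its change after one recommendation:
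$$q_i=P_\theta(\emptyset,i),\qquad y_{id}=P_\theta((i,d),i)-q_i,\qquad \omega=(q,y).$$
The pair $(a,\omega)$ is a smooth reparameterization of $\theta$ (Appendix B). Since $\omega$ consists of observable probabilities, the difficulty is concentrated in $a$.

For $\theta=(a,\omega)$ and $\theta'=(a',\omega')$, let $\varepsilon=\max\{a,a',\|y\|^{1/2}\}$ and define
$$\mathsf D(\theta,\theta')=\|\omega-\omega'\|+\varepsilon^2|a-a'|+|a^2-a'^2|\max_j|q_j-q_1|.\tag{3}$$

**Theorem 1 (Distance between patients).** *Under Assumptions 1–2, there is a constant $n_0$ such that the following hold for all $\theta,\theta'\in\Theta$.*

*(a) For every nonempty history $h$ and treatment $j$,*
$$|p_\theta(h,j)-p_{\theta'}(h,j)|\lesssim\mathsf D(\theta,\theta').$$

*(b) Some probe $(v,j)$ of length $n_0$ satisfies, for every history $h$,*
$$|p_\theta(hv,j)-p_{\theta'}(hv,j)|\gtrsim\mathsf D(\theta,\theta').$$

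Since $\mathsf D\ge|a-a'|^3$, recommendation and adherence effects can never hide persistence beyond third order. Equality holds when $a'=0$, $\omega=\omega'$, $y=0$, and all $q_j$ agree.

### 4.3 Identification result

**Theorem 2.** *Let Assumptions 1–2 hold.*

*(a) Under an $\alpha$-exploratory policy, set $\nu_T=\sqrt{M\log T/(\alpha T)}$. With probability at least $1-2/T$,*
$$\mathsf D(\theta^*,\hat\theta)\lesssim\nu_T,\qquad \|\hat\theta-\theta^*\|\lesssim\min\Big\{\nu_T^{1/3},\ \frac{\nu_T}{N(\theta^*)^2}\Big\}.$$

*(b) For every policy and estimator $\hat c_1$, there is a $\theta^*\in\Theta$ such that $|\hat c_1-c_1^*|\gtrsim T^{-1/6}$ with probability at least $1/4$. The same holds for $a$ and $b_1$.*

Appendix B contains the proofs. For fixed $M$, the minimax rate is thus $\tilde\Theta(T^{-1/6})$. Any fixed patient with $(a,b,c)\ne0$ is eventually learned at the usual rate, but that rate is not uniform over patients with small effects.

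## 5. Policy optimization

### 5.1 Problem formulation

We use the rewards of Pulick et al. (2026).

**Assumption 3 (Rewards).** The reward is $r_t=\rho_{u_t}d_t-\beta\sigma(\beta_0-x_t)$, discounted by $\gamma\in(0,1)$. All constants are known, with $\beta\ge0$, $\rho_0=0$, $\rho_i\ge0$, and $\bar\rho=\max_i\rho_i>0$.

Today's action cannot change today's penalty, so we charge each penalty to the preceding day:
$$R_\theta(h,u)=\rho_up_\theta(h,u)-\gamma\beta\,\mathbf E_\theta[\sigma(\beta_0-x_{t+1})\mid h_t=h,u_t=u].$$
For a nonempty compact set $\mathcal C\subseteq\Theta$, let $J_{\mathcal C}$ be the unique bounded solution of
$$J_{\mathcal C}(h)=\max_{u\in\mathcal U}\max_{\theta\in\mathcal C}\big\{R_\theta(h,u)+\gamma\mathbf E_\theta[J_{\mathcal C}(he)\mid h,u]\big\},\tag{4}$$
where $e$ is the next record. For $\mathcal C=\{\theta\}$, write $J_\theta$ for the solution and $Q_\theta(h,u)$ for the expression in braces. A star denotes $\theta=\theta^*$. Regret is
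$$\mathrm{Reg}_T=\mathbf E\sum_{t=1}^T\big[J^*(h_t)-Q^*(h_t,u_t)\big].$$
We call each summand a *gap*. The benchmark knows $\theta^*$ and sees the same observations as the learner.

**Lemma 1 (Bounded span).** *We have $\sup J_{\mathcal C}-\inf J_{\mathcal C}\lesssim\max_{\mathcal C}N(\theta)$. Hence every gap is $O(1)$. There is also a constant $N_0>0$ such that, in any model with $N(\theta)\le N_0$, the null action always has gap at least $\bar\rho\underline p/2$.*

Pulick et al. base their regret on that of He et al. (2021), which sums the suboptimality of the learner's continuation policy. Each such term is an expected discounted sum of future gaps. The expected total therefore lies between $\mathrm{Reg}_T$ and $\mathrm{Reg}_T/(1-\gamma)+O((1-\gamma)^{-2})$.

### 5.2 Algorithms

**Algorithm 1 (Optimism, for $\beta=0$).** Repeat the following epoch until day $T$.

1. On the epoch's first day $\tau$, set $\mathcal C=\mathcal C_\tau$ and solve (4).
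2. Each day, play a maximizing action in (4) and compute the width
$$\mathrm{wid}_t=\max_{\theta,\theta'\in\mathcal C}|p_\theta(h_t,u_t)-p_{\theta'}(h_t,u_t)|.$$
3. End the epoch once its sum of $\mathrm{wid}_t^2$ reaches $B$.

**Algorithm 2 (Probe then commit, for $\beta>0$).** Run the block design for $T_0=\lceil(M^2T^2\log T)^{1/3}\rceil$ days. Compute the least-squares estimate $\hat\theta$, and thereafter maximize $Q_{\hat\theta}(h_t,\cdot)$.

### 5.3 Components of the analysis

Algorithm 1 must infer future prediction accuracy from past accuracy without identifying the parameters. The next result reduces this question to a linear one.

**Proposition 4 (Filter inversion).** *Fix $\theta^*$ and any history of length $T$. There are vectors $z_1,\dots,z_T$ and $\{\vartheta(\theta)\}_{\theta\in\Theta}$, with $O(1)$ entries and dimension $n_z\lesssim M\log T+\log^4T$, such that $\Delta_t(\theta)=z_t^\top\vartheta(\theta)$ satisfies*
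$$|\delta_t|\lesssim\sum_{k\le t}\bar a^{t-k}|\Delta_k|+T^{-2},\qquad |\Delta_t|\lesssim\sum_{k\le t}\bar a^{t-k}|\delta_k|+T^{-2}\tag{5}$$
*for all $\theta\in\Theta$ and $t\le T$.*

For Algorithm 2, the parameter error in Theorem 2 would yield only $\tilde O(T^{6/7})$ regret, even after retuning $T_0$. Decisions are in fact controlled by the smaller quantity $\mathsf D$.

**Proposition 5 (Decision error).** *For any $\theta,\theta'\in\Theta$, there are a number $\kappa$ and a set $\mathcal A\subseteq\mathcal U$, containing all optimal actions of both models at all histories, such that*
$$|R_\theta(h,u)-R_{\theta'}(h,u)-\kappa|\lesssim\mathsf D(\theta,\theta')$$
*for every nonempty $h$ and every $u\in\mathcal A$.*

### 5.4 Regret analysis

**Theorem 3 (Main regret result).** *Let Assumptions 1–3 hold. For the lower bounds, suppose also that $M\ge2$ and $\rho_1=\dots=\rho_M$.*

*(a) If $\beta=0$, Algorithm 1 has $\mathrm{Reg}_T\lesssim M\sqrt T\log^3T$ for every $\theta^*\in\Theta$. Every algorithm has $\mathrm{Reg}_T\gtrsim\sqrt{MT}$ for some $\theta^*$.*

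*(b) If $\beta>0$, Algorithm 2 has $\mathrm{Reg}_T\lesssim(MT)^{2/3}\log^{1/3}T$ for every $\theta^*\in\Theta$. Every algorithm has $\mathrm{Reg}_T\gtrsim\gamma T^{2/3}$ for some $\theta^*$.*

**Corollary 1.** *With $\gamma=1-1/T$, these bounds also hold for the undiscounted regret $\sup_\pi\mathbf E^\pi\sum_{t\le T}r_t-\mathbf E\sum_{t\le T}r_t$, where $\pi$ ranges over all history-dependent policies.*

Appendix C proves the results of this section. The lower bound in (b) has a simple source. When $a=0$, raising every $b_i$ and lowering every $\mu_i$ by the same amount changes engagement, but leaves adherence unchanged on consecutive treatment days. Learning the engagement level then requires withholding treatment.

## 6. Managerial implications and limitations

1. *Trials that measure behavioral mechanisms benefit greatly from observing engagement.* Without it, halving the worst-case error in the adherence effect takes about 64 times as many days.
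2. *Learning to maximize adherence does not require self-reports.* The provider attains square-root regret even when habit and persistence remain hard to separate.
3. *Penalizing unobserved disengagement can require deliberate rest days.* These reveal information that uninterrupted treatment conceals.

### 6.1 Limitations and extensions

The exponents in $T$ are sharp, but we do not determine the optimal dependence on $M$. Some constants, including $n_0$, come from compactness and may be large. The algorithms assume exact fitting and planning, and we make no claim of computational efficiency. The proofs use a scalar state and a known noise law. Finally, our benchmark does not see engagement, so we do not quantify how much self-reports help a provider who already knows the parameters.

## 7. Conclusion

Adherence alone identifies the engagement model and supports near-optimal treatment. The minimax exponents are $-1/6$ for estimation, $1/2$ for regret under adherence rewards, and $2/3$ for regret under a hidden engagement penalty. The cancellation that slows estimation has no effect on either regret exponent.

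## Appendix A. Supporting analysis for the model (Section 3)

For nonnegative functions, write $g_1\preceq g_2$ if $g_1(x)g_2(x')\ge g_1(x')g_2(x)$ whenever $x<x'$. We use four standard facts (Karlin 1968).

- **(O1)** For probability densities, $\preceq$ implies stochastic order.
- **(O2)** If $g_1\preceq g_2$ and $g_3\preceq g_4$, then $g_1g_3\preceq g_2g_4$.
- **(O3)** If $g$ is log-concave and $\lambda\ge0$, then $g\preceq g(\cdot-\lambda)$.
- **(O4)** For $a\ge0$, the map $g\mapsto\int g(x)f(\cdot-ax-s)\,dx$ preserves $\preceq$. This follows from (O3) and the Cauchy–Binet formula.

We also use the Landau–Kolmogorov inequality. On an interval of length at least $l$, for $0<j<m$,
$$\|g^{(j)}\|\le C_m\big(l^{-j}\|g\|+l^{m-j}\|g^{(m)}\|\big).\tag{6}$$

**Proof of Proposition 1.** Every predictive law is that of $w+Z$, with $Z$ independent of $w$ and $|Z|\le\lambda/2$, where $\lambda=CN(\theta)$. The inequality defining $\preceq$ is bilinear. By (O3), any two predictive densities therefore satisfy $\pi_1\preceq\pi_2(\cdot-\lambda)$.

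Since $\ell_e$ is log-concave, (O2) and (O3) give $\pi_1\ell_e\preceq(\pi_2\ell_e)(\cdot-\lambda)$. Then (O4) gives $\pi_1^+\preceq\pi_2^+(\cdot-a\lambda)$. Iterate $k$ times, and repeat with the two densities exchanged. By (O1), their quantile functions differ by at most $a^k\lambda$. ∎

**Proof of Proposition 2.** For $h=e_1\cdots e_n$, run $x_{t+1}=ax_t+s_{e_t}+w_t$ with the records held fixed. Then
$$\mathbf E\phi(X_h)=\frac{\mathbf E[\phi(x_{n+1})\Lambda]}{\mathbf E\Lambda},\qquad \Lambda=\prod_{t\le n}\ell_{e_t}(x_t).\tag{7}$$
Each $x_t$ has uniformly bounded derivatives along the path because $\bar a<1$. Hence $|\Lambda^{(m)}|\lesssim(n+1)^m\Lambda$, and the $m$th derivative of (7) is $O((n+1)^m)$.

For $0\le k\le n$, let $g_k$ be (7) computed from the rested start and the last $k$ records. Let $g_{n+1}=\mathbf E\phi(X_h)$. Proposition 1 gives $|g_{k+1}-g_k|\lesssim\bar a^k$. By (6) with $m=2j$ and $l=\bar a^{1+k/(2j)}$, the $j$th derivative of this difference is $O((k+1)^{2j}\bar a^{k/2})$. These bounds are summable in $k$. The Lipschitz claim follows by varying $a$ and $(b,c,\mu)$ separately along lines. ∎

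## Appendix B. Identification proofs (Section 4)

### B.1 Coordinates and nondegeneracy

Conditioning a variable on a record $e$ means reweighting its law by $\ell_e$. For $e=(i,d)$,
$$q_i=\mathbf E\sigma(\xi+\mu_i),\qquad q_i+y_{id}=\mathbf E[F(\mu_i+s_e+a\xi)\mid e].$$
The first expression has positive derivative in $\mu_i$, the second has positive derivative in $s_e$, and each ranges over $(0,1)$. So $(a,\omega)$ determines $\theta$ smoothly, one treatment at a time.

We use these coordinates on the whole convex set where $a\in[0,\bar a]$ and all $q_i,q_i+y_{id}\in[\underline p,1-\underline p]$. This set contains the image of $\Theta$ and corresponds to bounded parameters. The coordinate change is bi-Lipschitz and has bounded derivatives of each order, with constants independent of $M$. In particular, Proposition 2 applies when $a$ varies at fixed $\omega$.

**Lemma 2.** *Let $Y$ be $w$ or $\xi$, and let $F_Y(z)=\mathbf E\sigma(z+Y)$. For a scalar $\mu$, draw $d\sim\mathrm{Ber}(\sigma(Y+\mu))$, with likelihood $\ell_d$. Define*
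$$m_d=\mathbf E[Y\mid d],\quad V_d=\mathrm{Var}(Y\mid d)-\mathrm{Var}\,Y,\quad \psi_d(x)=\frac{(x-m_d)\ell_d(x)}{\mathbf E\ell_d(Y)}.$$

*(a) The function $K_Y=F_Y''/F_Y'$ is odd, and $K_Y'<0$.*

*(b) We have $m_1>m_0$, some $V_d\ne0$, and some $\mathbf E\psi_d''(Y)\ne0$.*

*Proof.* Convolutions and weak limits preserve log-concavity. So $Y$ has a symmetric log-concave density $g$ with bounded support.

(a) Oddness follows from symmetry. Fix $z$ and put
$$\Gamma(x)=\sigma''(z-x)-K_Y(z)\sigma'(z-x)=\sigma'(z-x)\,[1-2\sigma(z-x)-K_Y(z)].$$
The bracket is strictly increasing in $x$, and $\int\Gamma g\,dx=0$. Thus $\Gamma$ changes from negative to positive at an interior point $x_0$ of the support.

Let $\lambda$ be a supergradient of $\log g$ at $x_0$. The function $\tilde g=ge^{-\lambda x}$ rises from zero to its maximum at $x_0$ and then falls to zero. Integration by parts gives
$$F_Y'(z)K_Y'(z)=\int\Gamma\,dg=\int\Gamma e^{\lambda x}\,d\tilde g<0.$$

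(b) Since $\sigma$ is strictly increasing, $m_1>m_0$. Hence $\mathbf EV_d=-\mathrm{Var}(m_d)<0$.

Suppose that both $\mathbf E\psi_d''(Y)$ vanish. The numerators of $\psi_0$ and $\psi_1$ sum to $x-m_0-(m_1-m_0)\sigma(x+\mu)$. So $F_Y''(\mu)=0$, and $\mu=0$ by (a). It follows that $\mathbf E(x\sigma)''(Y)=0$. However,
$$\mathbf E(x\sigma)''(Y)=-\int\big[\sigma(x)-\tfrac12+x\sigma'(x)\big]\,dg(x)>0,$$
because the bracket has the sign of $x$ and $g$ is unimodal about zero. ∎

### B.2 Expansion near a memoryless patient

Write $K=K_w$ and $\mu_i^0=F^{-1}(q_i)$. For $e=(i,d)$, let $m_e,V_e,\psi_e$ be the quantities of Lemma 2 with $Y=w$ and $\mu=\mu_i^0$. Put
$$g_e=\frac{y_{id}}{F'(\mu_i^0)}-\tfrac12a^2V_eK(\mu_i^0).$$
For the null record, set $m_\circ=V_\circ=g_\circ=0$ and $\psi_\circ(x)=x$. Norms of test functions are taken on a bounded interval containing all states.

**Lemma 3.** *Suppose that $a\le\varepsilon\le1$ and $\|y\|\le\varepsilon^2$. Then $\mu_i=\mu_i^0+O(\varepsilon^2)$ and $s_e=-am_e+O(\varepsilon^2)$. In particular, $N(\theta)\lesssim\varepsilon$. For either start and any history $h$ ending in $e$,*
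$$\mathbf E\phi(X_h)=\mathbf E\phi(\xi)+g_e\mathbf E\phi'(w)+\tfrac12a^2V_e\mathbf E\phi''(w)+O(\varepsilon^3\|\phi\|_{C^3}).\tag{8}$$

*Proof.* Since $q_i=\mathbf EF(\mu_i+a\xi)=F(\mu_i)+O(a^2)$, the claim for $\mu_i$ holds.

Write $X_h=w+Z_h$ with independent summands. Let $\bar g_e=s_e+a\mathbf E[\xi\mid e]$, so that $\bar g_\circ=0$. For $e=(i,d)$, we have $q_i+y_{id}=F(\mu_i+\bar g_e)+O(a^2)$, so $\bar g_e=O(\varepsilon^2)$. This proves the claim for $s_e$. It also gives $|Z_h|=O(\varepsilon)$ for every $h$. By Taylor's theorem,
$$\mathbf E\phi(X_h)=\mathbf E\phi(w)+\mathbf EZ_h\,\mathbf E\phi'(w)+\tfrac12\mathbf EZ_h^2\,\mathbf E\phi''(w)+O(\varepsilon^3\|\phi\|_{C^3}).\tag{9}$$

For $h=h'e$, apply (9) to $\ell_e$ and $x\ell_e$ to obtain
$$|\mathbf EZ_h-\bar g_e|=a\,\big|\mathbf E[X_{h'}\mid e]-\mathbf E[\xi\mid e]\big|\lesssim\varepsilon\big(|\mathbf EZ_{h'}|+\varepsilon^2\big).$$
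Recall that $\mathbf EZ_\emptyset=0$. One application gives $\mathbf EZ_h=O(\varepsilon^2)$ for all $h$. A second gives $\mathbf EZ_h=\bar g_e+O(\varepsilon^3)$. Moreover,
$$\mathbf EZ_h^2=a^2\mathrm{Var}(X_{h'}\mid e)+O(\varepsilon^4)=a^2(\mathrm{Var}\,w+V_e)+O(\varepsilon^3).$$
For the rested state, the corresponding two moments are $0$ and $a^2\mathrm{Var}\,w+O(\varepsilon^4)$. Subtracting the two versions of (9) proves (8) with $\bar g_e$ in place of $g_e$. Finally, the rested start with $h=(i,d)$ and $\phi=\sigma(\cdot+\mu_i)$ shows that $\bar g_e=g_e+O(\varepsilon^3)$. ∎

We will compare these expansions at two values of $a$, with $\omega$ fixed and $\varepsilon\le\bar a$. Their remainders $\mathcal R$ have bounded derivatives by Proposition 2. Therefore (6), with $l=\varepsilon$, gives
$$\mathcal R=O(\varepsilon^m)\text{ on }[0,\varepsilon]\quad\Longrightarrow\quad|\mathcal R(a)-\mathcal R(a')|\lesssim\varepsilon^{m-1}|a-a'|.\tag{10}$$
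For $h$ ending in $e=(i,d)$, (8) and (10) yield
$$p_{a,\omega}(h,j)-p_{a',\omega}(h,j)=\tfrac12(a^2-a'^2)V_eF'(\mu_j^0)\big[K(\mu_j^0)-K(\mu_i^0)\big]+O(\varepsilon^2|a-a'|).\tag{11}$$
The same holds for $P$. If $h$ ends in $\circ$, only the remainder is present.

### B.3 Separating persistence from adherence effects

**Lemma 4.** *Fix $a,a',\omega$, let $\varepsilon=\max\{a,a',\|y\|^{1/2}\}$, and let treatment $i$ attain $\|y\|$. Some history $v$ of length $O(1)$, using only actions $0$ and $i$, satisfies*
$$|P_{a,\omega}(v,i)-P_{a',\omega}(v,i)|\gtrsim\varepsilon^2|a-a'|.$$

*Proof.* Use the rested start and drop the index $i$. The records are now $\circ,0,1$. Let $[v]$ be the divided difference of $P(v)$ between $a$ and $a'$, extended continuously by the derivative when $a=a'$.

**Case 1: $\varepsilon\le\varepsilon_0$, for a small constant $\varepsilon_0$.** For $d\in\{0,1\}$ and any record $e$,
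$$P(de)-P(e)=\mathbf E[F(\mu+s_e+aX_d)\mid e]-\mathbf E[F(\mu+s_e+a\xi)\mid e].$$
The function $F(\mu+s_e+ax)-F(\mu+s_e)-aF'(\mu^0)x$ has $C^3$ norm $O(\varepsilon^2)$. By (8), it contributes $O(\varepsilon^4)$ to this difference.

Next, $\mathbf E[X_d\mid e]-\mathbf E[\xi\mid e]=\mathbf E\tilde\psi(X_d)-\mathbf E\tilde\psi(\xi)$, where
$$\tilde\psi(x)=(x-\mathbf E[\xi\mid e])\,\ell_e(x)/\mathbf E\ell_e(X_d).$$
This function is within $O(\varepsilon)$ of $\psi_e$ in $C^3$. Applying (8) again gives
$$P(de)=P(e)+aF'(\mu^0)\big[g_d\mathbf E\psi_e'(w)+\tfrac12a^2V_d\mathbf E\psi_e''(w)\big]+O(\varepsilon^4).$$

The term $P(e)$ is fixed by $\omega$. Put $S=a^2+aa'+a'^2$ and $\tilde g_d=y_d/F'(\mu^0)-\tfrac12SV_dK(\mu^0)$. By (10),
$$[de]=F'(\mu^0)\big[\tilde g_d\mathbf E\psi_e'(w)+\tfrac12SV_d\mathbf E\psi_e''(w)\big]+O(\varepsilon^3).$$
Let $A=\max_{d,e}|[de]|$. Taking $e=\circ$ gives $|\tilde g_d|\lesssim A+\varepsilon^3$ for both $d$. By Lemma 2(b) and compactness in $\mu^0$, some pair $d,e$ has $|V_d\mathbf E\psi_e''(w)|\gtrsim1$. Hence $S\lesssim A+\varepsilon^3$, and then $\|y\|\lesssim A+\varepsilon^3$. Thus $\varepsilon^2\lesssim A+\varepsilon^3$, which gives $A\gtrsim\varepsilon^2$ when $\varepsilon_0$ is small.

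**Case 2: $\varepsilon\ge\varepsilon_0$.** The tuples $(a,a',q,y_0,y_1)$ in this case form a compact set. By a finite subcover, it suffices to find at each tuple one history with $[v]\ne0$.

Let $W_k=\sum_{l<k}a^lw_l$, and take $W_k$, $X_v$, $\xi$ independent. After $k$ null records, $X_v$ becomes $W_k+a^kX_v$, while $W_k+a^k\xi$ has the law of $\xi$. Therefore $P(v\circ^k)-q=a^kH_k(a)$, where
$$H_k(a)=\mathbf E\Big[(X_v-\xi)\int_0^1\sigma'\big(\mu+W_k+a^k(\xi+\tau(X_v-\xi))\big)\,d\tau\Big].$$
For fixed $v$, the representation (7) shows that $H_k$ and $H_k'$ are bounded uniformly in $k$. Also, $H_k(a)\to\mathbf EX_v\cdot\mathbf E\sigma'(\mu+\xi)$ as $k\to\infty$.

If $a=a'=0$, choose $d$ with $y_d\ne0$. Then $s_d\ne0$ and $[d\circ]=H_1(0)=s_dF'(\mu)\ne0$.

Otherwise, assume by symmetry that $a\ge a'$ and $a>0$. We claim that $\mathbf EX_v\ne0$ for some $v$ under $(a,\omega)$. Suppose not. Then $0=\mathbf EX_{ve}=a\mathbf E[X_v\mid e]+s_e$ for all $v$, including the empty history. So $\mathbf E[X_v\mid e]=\mathbf E[\xi\mid e]$.

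Let $\psi_e^\xi,V_d^\xi$ be the quantities of Lemma 2 for $Y=\xi$. We have shown that $\mathbf E\psi_e^\xi(X_v)=0$ for all $v$. Take $v=d\circ^k$, and use $\mathbf EX_d=0$ and $\mathrm{Var}X_d-\mathrm{Var}\,\xi=a^2V_d^\xi$. Taylor's theorem gives
$$0=\mathbf E\psi_e^\xi(W_k+a^kX_d)-\mathbf E\psi_e^\xi(W_k+a^k\xi)=\tfrac12a^{2k+2}V_d^\xi\,\mathbf E(\psi_e^\xi)''(W_k)+O(a^{3k}).$$
Letting $k\to\infty$ yields $V_d^\xi\,\mathbf E(\psi_e^\xi)''(\xi)=0$ for all $d,e\in\{0,1\}$. This contradicts Lemma 2(b) and proves the claim.

For such a $v$, $H_k(a)$ has a nonzero limit. If $a>a'$, then $a^kH_k(a)\ne a'^kH_k(a')$ for large $k$. If $a=a'$, then $[v\circ^k]=a^{k-1}(kH_k(a)+aH_k'(a))\ne0$ for large $k$. ∎

### B.4 Proofs of the identification results

**Proof of Theorem 1.** Let $\theta''=(a',\omega)$. By Proposition 2, all predictions of $\theta'$ and $\theta''$ differ by $O(\|\omega-\omega'\|)$.

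(a) If $\varepsilon>\bar a$, then $\|\theta-\theta'\|\lesssim\mathsf D$ and Proposition 2 suffices. Otherwise, apply (11) to $\theta$ and $\theta''$, using $|\mu_i^0-\mu_j^0|\lesssim\max_l|q_l-q_1|$.

(b) Let $A$ be the largest value of $|P_\theta(v,j)-P_{\theta'}(v,j)|$ over probes of length at most a sufficiently large constant. Then $\|\omega-\omega'\|\le2A$, so $\theta$ and $\theta''$ differ by $O(A)$ on these probes. Lemma 4 gives $\varepsilon^2|a-a'|\lesssim A$.

If $\varepsilon>\bar a$, this also bounds the last term of (3). Otherwise, use (11) for $P$ with $h=(1,d)$, choosing $d$ so that $|V_{(1,d)}|\gtrsim1$. Lemma 2(a) gives $|K(\mu_j^0)-K(\mu_1^0)|\gtrsim|q_j-q_1|$, so the last term is again $O(A)$. Thus $A\gtrsim\mathsf D$.

It remains to remove the rested start. Let $(v,j)$ attain $A$, let $k\ge4$, and set
$$\mathcal R(\theta)=p_\theta(h\circ^kv,j)-P_\theta(v,j).$$
Put $a_+=\max\{a,a'\}$. Since $P_\theta(v,j)=P_\theta(\circ^kv,j)$, Proposition 1 gives $|\mathcal R|\lesssim a_+^k$ whenever the persistence is at most $a_+$. If $a_+=0$, we are done. Otherwise, apply (6) with $m=2$ and $l=a_+^{k/2}$. The derivatives of $\mathcal R$ in $a$ at fixed $\omega$, and along unit directions in $(b,c,\mu)$, are $O(a_+^{k/2})$. Hence
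$$|\mathcal R(\theta)-\mathcal R(\theta')|\lesssim a_+^{k/2}\big(|a-a'|+\|\omega-\omega'\|\big)\lesssim\bar a^{k/2-2}\,\mathsf D.$$
For a large constant $k$, this is at most $A/2$ for every $h$. Prepending further null records gives a common probe length $n_0$. ∎

**Proof of Proposition 3.** Put $\zeta_k=d_k-p_{\theta^*}(h_k,u_k)$. Then
$$\mathcal L_t(\theta)-\mathcal L_t(\theta^*)=\sum_{k<t}(\delta_k^2-2\delta_k\zeta_k).$$
By Hoeffding's lemma, $\exp\sum_{k<t}(2\delta_k\zeta_k-\delta_k^2/2)$ is a supermartingale for each fixed $\theta$. Apply Ville's inequality and a union bound on a grid with $T^2$ points per coordinate. By Proposition 2, rounding to this grid changes the exponent by $O(1/T)\le1$. Since $(6M+3)\log T+1\le B$, with probability at least $1-1/T$,
$$\mathcal L_t(\theta)-\mathcal L_t(\theta^*)\ge\tfrac12\sum_{k<t}\delta_k(\theta)^2-B$$
for all $\theta$ and all $t\le T+1$. Both claims follow. ∎

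**Proof of Theorem 2.** (a) We may assume $\alpha T\ge C\log T$, since $\mathsf D\lesssim1$. There are $O(M)$ probes of length $n_0$. Each probe's count stochastically dominates a $\mathrm{Bin}(\lfloor T/n_0\rfloor,\alpha)$ variable. By Chernoff's bound, all counts are $\gtrsim\alpha T$ with probability at least $1-1/T$.

Theorem 1(b) and Proposition 3 now give $\alpha T\,\mathsf D(\theta^*,\hat\theta)^2\lesssim B$. The parameter bound follows from the bi-Lipschitz coordinates and the inequalities
$$\|\omega-\omega'\|\le\mathsf D,\qquad |a-a'|^3\le\mathsf D,\qquad N(\theta)^2|a-a'|\lesssim\mathsf D.$$
The last of these uses Lemma 3.

(b) Let $\theta_a$ have persistence $a$, all $q_i=1/2$, and $y=0$. Symmetry gives $\mu=0$, and $\theta_0=0$. By Lemma 3, with $m=2\mathbf E[w\sigma(w)]>0$,
$$b_i=am+O(a^2),\qquad c_i=-2am+O(a^2).$$
So $\theta_a\in\Theta$ for small $a$. The two models agree on day 1, and $\mathsf D(\theta_0,\theta_a)=a^3$. By Theorem 1(a) and the chain rule, their trajectory laws have Kullback–Leibler divergence $O(Ta^6)$ under any policy.

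Take $a=T^{-1/6}/C$. Pinsker's inequality bounds their total variation distance by $1/2$. Under one of the two models, any estimator therefore errs by at least half their separation with probability at least $1/4$. ∎

## Appendix C. Regret proofs (Section 5)

### C.1 Value functions

**Proof of Lemma 1.** Let $N=\max_{\mathcal C}N(\theta)$. Let $S_k$ be the supremum of $J_{\mathcal C}(h)-J_{\mathcal C}(h')$ over histories sharing their last $k$ records.

Use the maximizer $(u,\theta)$ for $h$ at both histories. By Proposition 1, the rewards differ by at most $CN\bar a^k$. The next records can be coupled to disagree with probability at most $\lambda_k=\min\{1-2\underline p,C\bar a^k\}$. Since $0\le S_{k+1}\le S_0$,
$$S_k\le CN\bar a^k+\gamma\big[(1-\lambda_k)S_{k+1}+\lambda_kS_0\big].$$
The nonincreasing sequence $S_k$ therefore tends to zero. Replacing $\gamma$ by $1$ gives
$$S_0-S_k\ge(1-\lambda_k)(S_0-S_{k+1})-CN\bar a^k.$$
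Iterating from $k=0$ yields $S_0\prod_k(1-\lambda_k)\le CN/(1-\bar a)$. The product is a positive constant, so $S_0\lesssim N$.

For a single model, $R_\theta(h,u)=\rho_up_\theta(h,u)-\gamma\beta F(\beta_0)+O(N(\theta))$. A treatment with $\rho_i=\bar\rho$ thus beats the null action by at least $\bar\rho\underline p-O(N(\theta))$. ∎

### C.2 Inverting the filter

**Proof of Proposition 4.** Let $\mathcal T$ be the set of treatment days, and take $z_t=0$ outside $\mathcal T$. Set $L=\lceil2\log T/(1-\bar a)\rceil$, so that $\bar a^L\le T^{-2}$.

Let $\xi_1=w_0$ and $\xi_{t+1}=a\xi_t+w_t$. For $t\in\mathcal T$, the adherence logit is $\xi_t+\eta_t(\theta)$, where
$$\eta_t(\theta)=\mu_{u_t}+\sum_{k<t}a^{t-1-k}s_{e_k}.$$
For arbitrary $\eta\in\mathbb R^{\mathcal T}$, define
$$\Phi_t(a,\eta)=\frac{\mathbf E[\sigma(\xi_t+\eta_t)\Lambda_t]}{\mathbf E\Lambda_t},\qquad \Lambda_t=\prod_{k\in\mathcal T,\ t-L\le k<t}\sigma\big((2d_k-1)(\xi_k+\eta_k)\big).$$
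This is the filter with older likelihood factors omitted. The proof of Proposition 1 applies unchanged and gives $\Phi_t(a,\eta(\theta))=p_\theta(h_t,u_t)+O(T^{-2})$.

**Step 1: The Jacobian has a stable inverse.** The matrix $G_{tk}=\partial\Phi_t/\partial\eta_k$ is lower triangular. For bounded $\eta$, we claim that
$$1/C\le G_{tt}\le1/4,\qquad G_{tk}\le0\ \ (k<t),\qquad\sum_{k<t}|G_{tk}|\,\bar a^{k-t}\le G_{tt}.\tag{12}$$
The diagonal entry is an average of $\sigma'$. Raising an earlier $\eta_k$ shifts its likelihood to the left, so (O1)–(O4) give $G_{tk}\le0$.

For $a>0$, adding $\lambda a^{k-1}$ to every $\eta_k$ is equivalent to adding $\lambda$ to $\xi_1$. By (O1)–(O4), this cannot decrease $\Phi_t$ when $\lambda\ge0$. Hence $\sum_{k\le t}G_{tk}a^{k-1}\ge0$, which implies the last inequality. For $a=0$, the off-diagonal entries vanish.

The conditions (12) are preserved under averaging. If $G$ satisfies them and $\delta=G\Delta$, then
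$$|\delta_t|\le\sum_{k\le t}\bar a^{t-k}|\Delta_k|,\qquad |\Delta_t|\le C|\delta_t|+\max_{k<t}\bar a^{t-k}|\Delta_k|.$$
By induction, the second inequality gives $|\Delta_t|\le C\sum_{k\le t}\bar a^{t-k}|\delta_k|$. In particular, $\|G^{-1}\|\lesssim1$.

**Step 2: Matching the true predictions.** Each $\Phi_t$ increases from $0$ to $1$ in $\eta_t$. Solving day by day gives a unique vector $\eta^\dagger(a)$ with
$$\Phi_t(a,\eta^\dagger(a))=p_{\theta^*}(h_t,u_t)\qquad(t\in\mathcal T).$$
Its entries are $O(1)$, because $\xi_t$ is bounded and the right side lies in $[\underline p,1-\underline p]$. Apply Step 1 to the Jacobian averaged over the segment from $\eta^\dagger(a)$ to $\eta(\theta)$. This proves (5) with $\eta_t(\theta)-\eta_t^\dagger(a)$ in place of $\Delta_t$.

**Step 3: Analyticity in $a$.** Fix $a_0\in[0,\bar a]$. A complex perturbation of $(a_0,\eta^\dagger(a_0))$ of size $r\le(1-\bar a)/2$ moves each $\xi_k+\eta_k$ by $O(r)$. The function $\log\sigma$ has bounded derivative on $|\mathrm{Im}\,z|\le1$. So both integrands defining $\Phi_t$ are multiplied by factors $e^{O(Lr)}$.

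For $r=1/(CL)$, these factors are within $1/3$ of $1$. Thus $\Phi$ is holomorphic on this ball, with $\|\Phi\|\le2$. On the half ball, Cauchy's estimates bound its first and second derivatives by $O(r^{-1})$ and $O(r^{-2})$.

Let $G$ be the Jacobian at the center, and consider
$$\eta\mapsto\eta-G^{-1}\big[\Phi(a,\eta)-\Phi(a_0,\eta^\dagger(a_0))\big].$$
For large constants $C_1$ and then $C_2$, this map is a $1/2$-contraction of the ball of radius $r^2/C_1$ about $\eta^\dagger(a_0)$ into itself, whenever $|a-a_0|\le r_0:=r^3/C_2$. Its fixed point is a uniform limit of holomorphic iterates. For real $a$, the iterates are real, so the fixed point is $\eta^\dagger(a)$. Hence $\eta^\dagger$ has a bounded holomorphic extension to a disc of radius $r_0\gtrsim L^{-3}$.

**Step 4: Features.** Cover $[0,\bar a]$ by $O(L^3)$ intervals of radius $r_0/2$. On each, $\eta_t^\dagger(a)$ is within $O(T^{-2})$ of its Taylor polynomial of degree $O(L)$ in $(a-a_0)/r_0$. The coefficients are $O(1)$. Put their negatives in $z_t$. In $\vartheta(\theta)$, put the monomials for one interval containing $a$, with zeros for the other intervals. This uses $O(L^4)$ coordinates.

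Up to $O(T^{-2})$, $\eta_t(\theta)$ is a sum, with coefficients $0$ or $1$, of the numbers $\mu_i$ and $a^{k-1}s_e$ for $k\le L$. This uses $O(ML)$ further coordinates. Thus $z_t^\top\vartheta(\theta)=\eta_t(\theta)-\eta_t^\dagger(a)+O(T^{-2})$, and Step 2 gives (5). ∎

### C.3 Adherence rewards

**Proof of Theorem 3(a).** Work first on the event of Proposition 3. Apply Proposition 4 to the realized history. The argument is pathwise, so the features need not be predictable. Let $\Sigma_t=n_z^{-1}I+\sum_{k<t}z_kz_k^\top$.

Consider an epoch $\mathcal I$ starting at $\tau$, and let $\theta\in\mathcal C_\tau$. The second bound in (5) and Young's convolution inequality give $\|\vartheta(\theta)\|_{\Sigma_\tau}^2\lesssim B$. Hence $|\Delta_t|\lesssim\sqrt B\,\|z_t\|_{\Sigma_\tau^{-1}}$. The same bound in (5) gives $|\Delta_k|\lesssim1$ for $k<\tau$. The first bound in (5) and Young's inequality now yield
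$$\sum_{t\in\mathcal I}\mathrm{wid}_t^2\le C+CB\sum_{t\in\mathcal I}\|z_t\|_{\Sigma_\tau^{-1}}^2.$$

In a completed epoch, the left side is at least $B\ge2C$. Since $\det(I+A)\ge1+\mathrm{tr}A$ for positive semidefinite $A$, the epoch multiplies $\det\Sigma_\tau$ by at least $1+1/(2C)$. The total increase in log-determinant is $O(n_z\log T)$. So the number of epochs is $n_e\lesssim M\log^5T$, and
$$n_e+\sum_{t\le T}\mathrm{wid}_t\le2\sqrt{Tn_e(B+1)}\lesssim M\sqrt T\log^3T.$$

Within an epoch, put $W=J_{\mathcal C}-J^*$. Since $\theta^*\in\mathcal C$, we have $W\ge0$. Equation (4) and Lemma 1 give
$$J^*(h_t)-Q^*(h_t,u_t)\le\mathbf E[W(h_{t+1})\mid h_t,u_t]-W(h_t)+C\,\mathrm{wid}_t.$$
The $W$ terms telescope to $O(1)$ per epoch, apart from martingale differences. Those differences are $O(1)$ and have mean zero whether or not the confidence event holds. Failure of that event therefore adds $O(1)$ to the expectation. This proves the upper bound.

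For the lower bound, take $a=b=c=0$. The problem is then a Bernoulli bandit with means $F(\mu_i)$, and the null action gives neither reward nor information. The means range over a fixed neighborhood of $1/2$. For $T\ge M\ge2$, such bandits have minimax regret $\Omega(\sqrt{MT})$ (Auer et al. 2002). ∎

### C.4 The disengagement penalty

**Proof of Proposition 5.** Fix a small constant $\varepsilon_1\le\bar a$. If $\max\{\varepsilon,\mathsf D\}\ge\varepsilon_1$, then $\|\theta-\theta'\|\lesssim\mathsf D$. Proposition 2 gives the claim with $\mathcal A=\mathcal U$ and $\kappa=0$.

Otherwise, let $\theta''=(a',\omega)$, which is within $O(\mathsf D)$ of $\theta'$. Lemma 3 gives $N(\theta),N(\theta')\lesssim\varepsilon_1$. By Lemma 1, we may take $\mathcal A=\{1,\dots,M\}$. Theorem 1(a) handles the adherence rewards. By Proposition 2, it remains to compare the penalties of $\theta$ and $\theta''$.

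Let $\phi=\sigma(\beta_0-\cdot)$. For $e=(i,d)$, (8) and (9) give
$$\mathbf E\phi(X_{he})=\mathbf E\phi(w)+g_e\mathbf E\phi'(w)+\tfrac12a^2(\mathrm{Var}\,w+V_e)\mathbf E\phi''(w)+O(\varepsilon^3).$$
Average over $d$, using $p_\theta(h,i)=q_i+O(\varepsilon^2)$. The expected value of $\phi$ on the day after treatment $i$ is
$$\lambda_i+a^2\chi(q_i)+O(\varepsilon^3).$$
Here $\lambda_i$ depends only on $\omega$, and $\chi$ is one smooth function common to all treatments. By (10), the difference between $\theta$ and $\theta''$ is
$$(a^2-a'^2)\chi(q_i)+O(\varepsilon^2|a-a'|)=(a^2-a'^2)\chi(q_1)+O(\mathsf D).$$
Take $\kappa=-\gamma\beta(a^2-a'^2)\chi(q_1)$. ∎

**Proof of Theorem 3(b), upper bound.** Exploration costs $O(T_0)$, so assume $T_0<T$. By Theorem 2(a),
$$\mathsf D:=\mathsf D(\theta^*,\hat\theta)\lesssim M\sqrt{\log T/T_0}$$
except with probability $2/T_0$. The exceptional event costs $O(T/T_0)$.

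Take $\kappa$ and $\mathcal A$ from Proposition 5. On nonempty histories, put $W=J^*-J_{\hat\theta}-\kappa/(1-\gamma)$. For $u\in\mathcal A$, Proposition 5, Theorem 1(a), and Lemma 1 give
$$Q^*(h,u)-Q_{\hat\theta}(h,u)=\frac{\kappa}{1-\gamma}+\gamma\mathbf E_{\theta^*}[W(he)\mid h,u]+O(\mathsf D).$$
Both value functions are maxima over $\mathcal A$, so $(1-\gamma)\|W\|\lesssim\mathsf D$. After commitment, the gap on day $t$ equals
$$W(h_t)-\gamma\mathbf E[W(h_{t+1})\mid h_t,u_t]+O(\mathsf D).$$
Since $W$ has bounded span, the expected sum of these gaps is $O(1+T\mathsf D)$. Total regret is $O(T_0+TM\sqrt{\log T/T_0})$, as claimed. ∎

**Proof of Theorem 3(b), lower bound.** Let $\iota_1=1$ and $\iota_j=-1$ for $j\ge2$. Consider the models
$$a=0,\qquad c=0,\qquad b_i=b^0+\iota_i\lambda+\tau,\qquad\mu_i=-b^0-\iota_i\kappa-\tau.$$
Choose $b^0\ne\beta_0$. We keep $|b^0|,\lambda,\kappa,|\tau|$ small enough that the models lie in $\Theta$ and have $N(\theta)\le N_0$. The null action then always has a constant gap.

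After treatment $i$, the probability of adhering to treatment $j$ is
$$F(\iota_i\lambda-\iota_j\kappa)=\tfrac12+\iota_iA_1-\iota_jA_2,\qquad\text{where }A_1\pm A_2=F(\lambda\pm\kappa)-\tfrac12.$$
It does not depend on $\tau$. By additivity, the optimal value after treatment $i$ is $\bar\rho\iota_iA_1$ plus a constant. After any treatment, the advantage of treatment 1 over every other treatment is therefore
$$\Gamma(\tau)=2\bar\rho(\gamma A_1-A_2)+\gamma\beta\big[F(\beta_0-b^0+\lambda-\tau)-F(\beta_0-b^0-\lambda-\tau)\big].$$

Fix a small $\kappa_0>0$. For a sufficiently small constant $\lambda>0$, we have $\Gamma(0)<0$ at $\kappa=\kappa_0$, for every $\gamma$. At $\kappa=0$, we have $\Gamma(0)>0$. Choose $\kappa$ between these values so that $\Gamma(0)=0$.

By Lemma 2(a), $F'$ is even and strictly decreasing on $[0,\infty)$. Since $b^0\ne\beta_0$, it follows that $|\Gamma'(0)|\gtrsim\gamma$. Hence the models with $\tau=\pm T^{-1/3}$ have advantages of opposite signs and of size $\gtrsim\gamma T^{-1/3}$. Call their trajectory laws $\mathbf P_+$ and $\mathbf P_-$, with treatment 1 preferred under $\mathbf P_+$.

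If the expected number of null actions under $\mathbf P_+$ is at least $T^{2/3}$, the bound holds. Suppose it is smaller. The two models predict differently only on day 1 and after null actions, and then by $O(T^{-1/3})$. So $\mathrm{KL}(\mathbf P_+\|\mathbf P_-)=O(1)$. The Bretagnolle–Huber inequality gives, for each $t$,
$$\mathbf P_+(u_t\ne1)+\mathbf P_-(u_t=1)\ge\tfrac12e^{-\mathrm{KL}}\gtrsim1.$$
For $t\ge2$, each of these events implies, in its model, a null action on day $t-1$ or $t$, or an inferior treatment on day $t$. The two days' gaps then sum to $\gtrsim\gamma T^{-1/3}$. Summing over $t$ shows that one of the models has regret $\gtrsim\gamma T^{2/3}$. ∎

**Proof of Corollary 1.** With $\gamma=1-1/T$, the expected sums of $r_t$ and $R_{\theta^*}(h_t,u_t)$ over $t\le T$ differ by $O(1)$. Summing the definition of $Q^*$ and applying Lemma 1 gives, for every policy,
$$\mathbf E\sum_{t\le T}r_t=J^*(\emptyset)-\mathrm{Reg}_T+O(1).$$
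The smallest value of $\mathrm{Reg}_T$ over policies is zero. The undiscounted regret thus equals $\mathrm{Reg}_T+O(1)$. ∎
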